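# The Price of Confounding in Nonparametric Additive Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional screening is meant to guard against confounding, but its theory presumes that suitable conditional variables have already been found. We study screening when the confounders are unknown. The response is $Y=m(X_j)+W$, where $m$ has Hölder smoothness $d>1/2$ and the remainder $W$ may depend on all $p$ predictors. We require that $m(X_j)$ differs appreciably from every function of the other predictors with fixed positive probability, and that little of its mean square falls on large values of $W$. No eigenvalue, factor, exogeneity or moment condition is imposed. Every method must then miss the active variable at some positions $j$, so we sum the miss probabilities over all positions. Let $n\le p$ and $\log p\log n\le cn$, and let the effect have root mean square at least $\nu\ge C\{n^{-d/(2d+1)}+\sqrt{\log p/n}\}$. One convex program then returns $O(\nu^{-2})$ variables, and its miss probabilities sum to $O(\nu^{-2}\log n)$. Conversely, below the order $(n\log^3n)^{-d/(2d+1)}$, no method is asymptotically better than a random list in the worst case. The term $\sqrt{\log p/n}$, the list size and, up to $\log n$, the summed miss probability are also optimal. With independent Gaussian remainders, the smaller nonparametric testing rate suffices for the same designs. Thus, up to logarithmic factors, confounding moves the smoothness term of the screening threshold from the testing rate to the estimation rate.

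**Keywords:** ultrahigh dimensional screening; hidden confounding; additive model; entropy penalty; minimax lower bound

**MSC:** 62G08; 62C20; 62J07

## 1. Introduction

Variable screening reduces a very large number $p$ of predictors to a short list that should contain the active ones. Sure independence screening [1] and its nonparametric and quantile versions [2,3] rank the predictors by marginal association with the response. Confounding can defeat such a ranking, because it can cancel the association of an active predictor and create associations for many inactive ones.

Conditional screening responds by adjusting for other variables first. Ref. [4] developed this idea for generalized linear models, and Refs. [5,6] used the quantile partial correlation. Xia and Ming [7], whose paper is our starting point, made the adjustment additive and nonparametric. Their aim was a procedure that tolerates heavy tails and several nonlinear confounders. Their sure screening theorem assumes that the adjusted correlation of each active variable is large, and it allows conditional sets of at most logarithmic size. Their bound on the list size assumes a bound on the sum of all adjusted correlations. In effect, the theory begins once the confounding has been removed successfully.

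Work on unobserved confounding relies on additional structure. Ref. [8] uses valid moment conditions. Factor-adjusted screening [9,10] and spectral deconfounding [11–13] use a latent factor model of low dimension; see [14,15] for related methods in causal inference. The closest result to ours is that of Scheidegger, Guo and Bühlmann [13]. They estimate a sparse additive model under dense, linear, Gaussian confounding. For fixed sparsity and twice differentiable components, this yields sure screening above the order $(\log p/n)^{2/5}$.

These results leave a basic question unanswered: how weak a nonlinear effect can be screened when the confounding has no known form? Two rates are natural candidates. A component of smoothness $d$ can be *estimated* at the rate $n^{-d/(2d+1)}$ [16], but it can be *detected* at the smaller rate $n^{-2d/(4d+1)}$ [17]. In the unconfounded white noise model, the selection of additive components is governed by the detection rate [18,19].

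This paper answers the question up to a logarithmic factor, under conditions (D1)–(D3) below. First, we propose a screening method that uses every predictor as a soft conditional variable. It works at the level $n^{-d/(2d+1)}+\sqrt{\log p/n}$ for every joint distribution of predictors and confounders, apart from a number of positions that does not grow with $p$. Second, we prove that the testing rate is out of reach. There are confounded populations in which effects only logarithmically below the estimation rate leave almost no trace in an i.i.d. sample. Third, we show that exceptional positions are unavoidable. Our guarantee is therefore of a different kind from those in [7,13], which cover each fixed active set under assumptions on the confounding. It gives the usual sure screening property when the active variables are placed at random, or are exchangeable with many inactive ones.

Several ingredients come from earlier work. Guarantees for generic supports or parameters appear in [20–22]. Our penalty combines the group penalty of [23] with entropy penalization [24], and one step uses the small-ball method [25]. The lower bound borrows Poissonization and Chebyshev moment matching from the estimation of unseen species [26,27]. The arguments specific to this paper are a comparison of the fit with a counterfactual fit to the remainder alone, and a confounding mechanism that conceals effects at almost all positions at once.

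Section 2 presents the model and the method. Section 3 gives the conditions and the results. Section 4 discusses computation, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

### 2.1. A Preliminary

Let $\mathbf X=(X_1,\dots,X_p)^T\in[0,1]^p$, and consider the additive model
$$
Y=m_1(X_{j_1})+\cdots+m_s(X_{j_s})+\varepsilon ,\qquad \mathcal M_*=\{j_1,\dots,j_s\}. \tag{1}
$$
Ref. [7] assumes $P(\varepsilon<0\mid\mathbf X)=\tau$. We drop this requirement, so $\varepsilon$ may contain hidden confounders of any dimension and form. To study one active variable, we collect everything else in a remainder and write
$$
Y=m(X_j)+W. \tag{2}
$$
Let $P$ be the law of $(\mathbf X,W)$. We write $P_{j,m}$ for the law of $n$ independent copies of $(\mathbf X,Y)$ under (2).

No short list can succeed for every triple $(P,j,m)$, since $W=-m(X_j)$ makes the response vanish. The relevant question is how many positions one law $P$ can spoil. Let $\mathcal A_j(\nu)$ be the class of effects of size at least $\nu$ at position $j$, as specified in Section 3. For a screening rule $\widehat{\mathcal M}$, define
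$$
\mathcal R_\nu(\widehat{\mathcal M},P)=\sum_{j=1}^p\ \sup_{m\in\mathcal A_j(\nu)}P_{j,m}\big(j\notin\widehat{\mathcal M}\big), \tag{3}
$$
where a supremum over the empty set is zero. We call $\mathcal R_\nu$ the *number of blind positions*. For any $\delta>0$, all but $\mathcal R_\nu/\delta$ positions are retained with probability at least $1-\delta$, uniformly over the effect. A list of $K$ variables drawn at random has $\mathcal R_\nu\le p-K$.

### 2.2. Proposed Method: Entropy-Adjusted Screening

For vectors in $\mathbb R^n$, write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Let $d=d_0+\alpha$, where $d_0\ge0$ is an integer and $\alpha\in(0,1]$. Given a tuning parameter $\lambda\in(0,1]$, put
$$
L=\lceil\lambda^{-1/d}\rceil,\qquad \eta=\lambda/\log p .
$$
Let $\mathcal V_k\subset\mathbb R^n$ consist of the vectors $(g(X_{ik}))_{i\le n}$, where $g$ is a piecewise polynomial of degree at most $d_0$ on $L$ equal intervals. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$.

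For robustness, fix $R\ge1$, put $\bar R=R+1$, and let $T$ denote clipping to $[-\bar R,\bar R]$. With $V=(T(Y_i))_{i\le n}$, we solve
$$
\min_{f_k\in\mathcal V_k}\ \frac12\Big\|V-\sum_{k=1}^pf_k\Big\|^2+\sum_{k=1}^p\int_0^{\|f_k\|}\{\lambda+\eta\log(1+px)\}\,dx . \tag{4}
$$
The objective is strictly convex. With $(\hat f_k)$ denoting its minimizer, the selected set is
$$
\widehat{\mathcal M}_\lambda=\{k:\|\hat f_k\|\ge\lambda\}. \tag{5}
$$
We call this procedure entropy-adjusted screening (EAS).

For $r\in\mathbb R^n$, define
$$
v_k(r)=\frac{\Pi_kr}{\max(\lambda,\|\Pi_kr\|)},\qquad w_k(r)=\frac1p\exp\Big\{\frac{(\|\Pi_kr\|-\lambda)_+}{\eta}\Big\},\qquad t_k(r)=w_k(r)-\frac1p . \tag{6}
$$
The optimality conditions for (4) say that $\hat f_k=t_k(\hat r)v_k(\hat r)$, where $\hat r=V-\sum_k\hat f_k$. In particular, $\|\hat f_k\|=t_k(\hat r)$. Thus EAS ranks the predictors by $\|\Pi_k\hat r\|$, their nonparametric association with an adjusted response.

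The slope of the penalty increases slowly with the size of a component. When many predictors measure the same confounder, the fit therefore spreads its weight over them. This stabilizes the adjustment and limits its ability to absorb a true effect.

## 3. Theoretical Properties

Fix $d>1/2$, $a\in(0,1/16]$ and $R\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,a,R)$. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

For a position $j$ and a function $m$, write $\sigma=\{\mathrm E\,m(X_j)^2\}^{1/2}$. The class $\mathcal A_j(\nu)$ consists of the functions that satisfy the following conditions.

**(D1)** $\sup_x|m(x)|\le1$, $|m^{(d_0)}(x)-m^{(d_0)}(x')|\le|x-x'|^\alpha$ on $[0,1]$, and $\sigma\ge\nu$.

**(D2)** $\mathrm E\min\{|m(X_j)-g(\mathbf X_{-j})|,\sigma\}\ge a\sigma$ for every measurable function $g$.

**(D3)** $\mathrm E\{m(X_j)^2I(|W|>R)\}\le(a\sigma/100)^2$.

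Condition (D1) combines the smoothness assumption of [7] with a lower bound on the effect itself. Condition (D2) says that the other predictors cannot reproduce the effect. It also excludes effects confined to rare events. By the Paley–Zygmund inequality, it holds for some $a$ if $m(X_j)$ is centered with bounded kurtosis and the conditional law of $X_j$ dominates a fixed multiple of its marginal law. The other predictors may be exactly collinear among themselves.

Condition (D3) fixes the scale of the remainder. It holds if $|W|\le R$. It also holds if $\mathrm E\,m(X_j)^4\le A\sigma^4$ and $P(|W|>R)\le(a/100)^4/A$, so $W$ need not have any moments.

We begin with the unconfounded benchmark. The rate is the familiar one from [18,19], and we record that it holds for all designs considered here.

**Proposition 1.** *Suppose that $W\sim N(0,1)$ is independent of $\mathbf X$, that $n\le p$, and that (D1) and (D2) hold at position $j$ with*
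$$
C\Big\{\Big(\frac{\sqrt{\log p}}{n}\Big)^{2d/(4d+1)}+\sqrt{\frac{\log p}{n}}\Big\}\le\nu\le1 .
$$
*Take $\lambda=10^{-5}a^2\nu$ and $\mathbf Y=(Y_i)_{i\le n}$. Then, with probability at least $1-1/p$, the index $j$ is the unique maximizer of $n\|\Pi_k\mathbf Y\|^2-\dim\mathcal V_k$ over $k$.*

The first main result places no condition on $P$ beyond those that define $\mathcal A_j(\nu)$.

**Theorem 1.** *Suppose that $n\le p$, $\log p\log n\le cn$ and*
$$
C\Big\{n^{-d/(2d+1)}+\sqrt{\frac{\log p}{n}}\Big\}\le\nu\le1 . \tag{7}
$$
*Take $\lambda=10^{-5}a^2\nu$. Then $|\widehat{\mathcal M}_\lambda|\le C\nu^{-2}$ for every data set, and for every law $P$ of $(\mathbf X,W)$,*
$$
\mathcal R_\nu(\widehat{\mathcal M}_\lambda,P)\le C\nu^{-2}\log n .
$$

Neither bound depends on $p$. This leads to the sure screening property in model (1).

**Corollary 1.** *Let $n,p,\nu,\lambda$ be as in Theorem 1. In model (1), suppose that each $m_l$ satisfies (D1)–(D3) at position $j_l$, with remainder $W_l=Y-m_l(X_{j_l})$. Assume one of the following.*

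*(i) The positions are random and independent of the sample of $(\mathbf X,\varepsilon)$, and the conditions hold for every possible placement. Given the other positions, each value of $j_l$ has probability at most $1/N_*$.*

*(ii) The positions are fixed. For each $l$, there are $N_*$ indices $k$, including $j_l$, such that exchanging $X_{j_l}$ and $X_k$ leaves the law of $(\mathbf X,W_l)$ unchanged.*

*Then*
$$
P\big(\mathcal M_*\subset\widehat{\mathcal M}_\lambda\big)\ge1-\frac{Cs\log n}{\nu^2N_*}.
$$

For a uniformly random active set, $N_*=p-s+1$. The same value applies in (ii) to the random-effects design of Example 3 in [7], even if a function of the shared random effect is added to the response.

The second main result shows that the first term of (7) cannot be replaced by the testing rate.

**Theorem 2.** *There is a sequence $\epsilon_n\to0$, depending only on $(d,a)$, with the following property. If*
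$$
\nu\le c\,(n\log^3n)^{-d/(2d+1)},
$$
*then for all $p$ and $K$, every possibly randomized rule with $|\widehat{\mathcal M}|\le K$ satisfies*
$$
\sup_P\mathcal R_\nu(\widehat{\mathcal M},P)\ge(1-\epsilon_n)p-K .
$$

Thus, below this level, no rule improves asymptotically on a random list in the worst case, whatever its computational cost. The other orders in Theorem 1 are necessary even for independent predictors.

**Theorem 3.** *Let $\nu\le1/2$, $\beta=a/200$ and $k=\lfloor\beta^2/\nu^2\rfloor<p$. For every possibly randomized rule with $|\widehat{\mathcal M}|\le K$, where $1\le K<p$, the quantity $\sup_P\mathcal R_\nu(\widehat{\mathcal M},P)$ is at least each of*
$$
p\Big\{1-\frac{n\nu^2/(2\beta^2)+\log2}{\log(p/K)}\Big\},\qquad (p-k)\Big(1-\frac K{k+1}\Big),\qquad k\Big(1-\frac K{p-k+1}\Big).
$$

The first bound shows that a list of size at most $\sqrt p$ needs $\nu\ge c\sqrt{\log p/n}$. Now suppose that $k\le p/2$. By the second bound, a list of size at most $k/2$ has at least $p/4$ blind positions. By the third, even a list of size $p/4$ has at least $k/2$ of them.

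To summarize, let $\nu=n^{-\kappa}$ and $\log p\asymp n^\xi$ with $0<\xi<1$. A list of polynomial size with $\mathcal R_\nu=o(p)$ for all $P$ exists if
$$
\kappa<\min\Big\{\frac d{2d+1},\frac{1-\xi}2\Big\},
$$
and does not exist if the inequality is strictly reversed. In the unconfounded model of Proposition 1, the first exponent improves to $d(2-\xi)/(4d+1)$. Hence confounding costs a power of $n$ exactly when $\xi<1/(2d+1)$.

## 4. Algorithm for EAS

Problem (4) can be solved in dimension $n$. By (6), $\hat r$ minimizes the 1-strongly convex function
$$
\frac12\|V-r\|^2+\frac1p\sum_{k=1}^p\int_0^{\|\Pi_kr\|}\big\{e^{(x-\lambda)_+/\eta}-1\big\}\,dx, \tag{8}
$$
whose gradient is $r-V+\sum_kt_k(r)v_k(r)$.

**Algorithm 1.** The implementation of EAS.

1. Clip the responses and form the projections $\Pi_1,\dots,\Pi_p$.
2. Minimize (8) over $\|r\|\le\bar R$ to obtain $\tilde r$ with $\|\tilde r-\hat r\|\le\eta/10$.
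3. Return $\{k:t_k(\tilde r)\ge\lambda\}$.

Under the conditions of Theorem 1, we have $\eta\ge1/n$, so Step 2 takes time polynomial in $n$ and $p$, for example by the ellipsoid method. The numerical error changes each $w_k$ by a factor of at most $e^{0.1}$. Since $1/p\le\lambda$, the output lies between $\{k:t_k(\hat r)\ge2\lambda\}$ and $\{k:t_k(\hat r)\ge\lambda/2\}$. The proof of Theorem 1 covers every such set.

## 5. Concluding Remarks

Under (D1)–(D3), smooth additive effects can be screened at all but a few positions without choosing conditional variables or modeling the confounders. The price is that an effect must be nearly large enough to estimate. This price is unavoidable when the dependence among the predictors is unrestricted.

Two logarithmic gaps remain. One is the factor $(\log n)^{3d/(2d+1)}$ between Theorems 1 and 2. The other is the factor $\log n$ in the number of blind positions. Our results do not cover effects that interact with the confounders or violate (D2). The constants have not been optimized, and we have not studied data-driven tuning or numerical performance.

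## Appendix A. Technical Proofs

Put $B=\bar R^2/\lambda$. Under the conditions of Theorem 1, enlarging the constant in (7) gives
$$
n\lambda^2\ge C_1(L+\log p) \tag{A1}
$$
with $C_1$ as large as required. In particular, $B\le p$, $B\le n\lambda$ and $\eta\ge1/n$. The standard concentration, symmetrization and contraction inequalities used below can be found in [28].

**Lemma A1.** *Suppose that $B\le p$. Let $r$ and $r^0$ be the residuals of (4) for two vectors $V$ and $V^0$ of norm at most $\bar R$. Write $t_k,v_k,w_k$ and $t_k^0,v_k^0,w_k^0$ for the quantities (6) at $r$ and $r^0$.*

*(i) We have $\|r\|\le\bar R$, $\sum_kt_k\le B/2$, $\sum_kw_k\le B$ and $\max_k\|\Pi_kr\|\le3\lambda$.*

*(ii) If $V-V^0=g+\xi$ with $g\in\mathcal V_j$, then*
$$
\|r-r^0\|^2+\lambda\sum_kt_k\|v_k-v_k^0\|^2+2\eta\sum_k(w_k-w_k^0)\log\frac{w_k}{w_k^0}\le12\lambda\|g\|+\|\xi\|^2 .
$$

**Proof of Lemma A1.** Comparison with the zero fit gives $\|r\|^2/2+\lambda\sum_kt_k\le\bar R^2/2$. Since $B\ge4$, the first three bounds follow. Put $\ell_k=\log(pw_k)\ge0$. By (6),
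$$
\Pi_kr=(\lambda+\eta\ell_k)v_k .
$$
As $\ell_k\le\log(pB)\le2\log p$, part (i) follows.

For (ii), note that $\|v_k\|\le1$, with equality when $t_k>0$, and likewise for $v_k^0$. Hence
$$
\langle t_kv_k-t_k^0v_k^0,\,v_k-v_k^0\rangle\ge\tfrac12t_k\|v_k-v_k^0\|^2,
$$
$$
\langle t_kv_k-t_k^0v_k^0,\,\ell_kv_k-\ell_k^0v_k^0\rangle\ge(t_k-t_k^0)(\ell_k-\ell_k^0).
$$
Let $u=r-r^0$, so that $\sum_k(t_kv_k-t_k^0v_k^0)=g+\xi-u$. Multiply the two inequalities by $\lambda$ and $\eta$, respectively, and sum over $k$. This gives
$$
\frac\lambda2\sum_kt_k\|v_k-v_k^0\|^2+\eta\sum_k(w_k-w_k^0)\log\frac{w_k}{w_k^0}\le\langle g+\xi-u,u\rangle .
$$
By (i), $\langle g,u\rangle=\langle g,\Pi_ju\rangle\le6\lambda\|g\|$. Also $\langle\xi,u\rangle\le(\|\xi\|^2+\|u\|^2)/2$. The result follows. □

The next set will contain the change in the adjustment. For $\rho\in\mathbb R^n$, $J\subset\{1,\dots,p\}$ and $\sigma>0$, put $Q=3\sigma^2/\eta$. If $\sum_{k\notin J}w_k(\rho)\le3B$, let $\mathcal G(\rho,J,\sigma)$ consist of all vectors
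$$
\sum_{k\notin J}\{\delta_kv_k(\rho)+h_k\},\qquad \delta_k\in\mathbb R,\quad h_k\in\mathcal V_k,
$$
such that
$$
\sum_k|\delta_k|\le B,\qquad \sum_k|\delta_k|\log\Big(1+\frac{|\delta_k|}{w_k(\rho)}\Big)\le Q,\qquad \sum_k\|h_k\|\le\frac{2\bar R\sigma}\lambda . \tag{A2}
$$
Otherwise, put $\mathcal G(\rho,J,\sigma)=\{0\}$. For fixed $\rho$, this set depends only on the columns of the design outside $J$.

For a compact set $\mathcal G\subset\mathbb R^n$, let $\omega(\mathcal G)=\mathrm E\sup_{g\in\mathcal G}\langle\gamma,g\rangle$, where $\gamma\sim N(0,I_n)$.

**Lemma A2.** *For every design,*
$$
\omega\{\mathcal G(\rho,J,\sigma)\}\le C\sigma\sqrt{\frac{L+\log p}{n\lambda^2}} .
$$

**Proof of Lemma A2.** We may assume that $\sum_{k\notin J}w_k\le3B$, where $w_k=w_k(\rho)$. Put $\gamma_k=\sqrt n\langle\gamma,v_k(\rho)\rangle/2$. This is a centered normal variable with variance at most $1/4$, so $\mathrm E\,\gamma_k^2e^{\gamma_k^2}\le1$.

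For $x\ge0$, $w>0$ and real $z$,
$$
\frac{x^2}{x+w}\le\min\Big\{x,\ x\log\Big(1+\frac xw\Big)\Big\},\qquad (x+w)z^2\le x\log\Big(1+\frac xw\Big)+wz^2e^{z^2}.
$$
The second inequality is immediate if $z^2\le\log(1+x/w)$. Otherwise it follows from $x+w\le we^{z^2}$. By the Cauchy–Schwarz inequality and (A2),
$$
\Big(\sum_k\delta_k\gamma_k\Big)^2\le\sum_k\frac{\delta_k^2}{|\delta_k|+w_k}\ \sum_k(|\delta_k|+w_k)\gamma_k^2\le\min(B,Q)\Big(Q+\sum_kw_k\gamma_k^2e^{\gamma_k^2}\Big).
$$
The right side does not involve $(\delta_k)$, and its mean is at most $4QB$. The terms $\delta_kv_k(\rho)$ therefore contribute at most
$$
4\sqrt{QB/n}=4\sqrt3\,\bar R\,\frac\sigma\lambda\sqrt{\frac{\log p}n}
$$
to the width. The terms $h_k$ contribute at most $(2\bar R\sigma/\lambda)\,\mathrm E\max_k\|\Pi_k\gamma\|$. By Gaussian concentration, the last expectation is at most $\{\sqrt{(d_0+1)L}+\sqrt{2\log p}\}/\sqrt n$. □

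**Lemma A3.** *Let $Z\in\mathbb R^n$ have independent coordinates, and put $\chi(x)=\min(|x|,\sigma)$. Suppose that*
$$
\frac1n\sum_{i=1}^n\inf_{x\in\mathbb R}\mathrm E\,\chi(Z_i-x)\ge\frac{a\sigma}2,\qquad \omega(\mathcal G)\le\frac{a\sigma}{24}.
$$
*Then $P\{\operatorname{dist}(Z,\mathcal G)\le a\sigma/4\}\le e^{-na^2/32}$, where distance is measured in $\|\cdot\|$.*

**Proof of Lemma A3.** For $g\in\mathcal G$, we have $\|Z-g\|\ge n^{-1}\sum_i\chi(Z_i-g_i)\ge a\sigma/2-U$, where
$$
U=\sup_{g\in\mathcal G}\frac1n\sum_i\{\mathrm E\,\chi(Z_i-g_i)-\chi(Z_i-g_i)\}.
$$
Symmetrization, contraction and the comparison of Rademacher with Gaussian averages give $\mathrm EU\le2\sqrt{\pi/2}\,\omega(\mathcal G)\le a\sigma/8$. Changing one coordinate changes $U$ by at most $\sigma/n$. The bounded differences inequality gives $P(U\ge a\sigma/4)\le e^{-na^2/32}$. □

We apply this lemma conditionally. Let $m$ satisfy (D2) at position $j$. For a set $S$ of indices with $j\notin S$, put
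$$
\bar q(j,S)=\frac1n\sum_{i=1}^n\inf_{x\in\mathbb Q}\mathrm E\big[\chi\{m(X_{ij})-x\}\mid\mathbf X_{i,S}\big].
$$
The summands are i.i.d. and lie in $[0,\sigma]$. Applying (D2) to measurable near-minimizers shows that their mean is at least $a\sigma$. By Hoeffding's inequality,
$$
P\{\bar q(j,S)<a\sigma/2\}\le e^{-na^2/2}. \tag{A3}
$$

We use two further facts. First, an average of $n$ i.i.d. variables in $[0,1]$ with mean at most $\mu$ exceeds $4\mu$ with probability at most $e^{-n\mu}$. Second, by Taylor's theorem and (D1), the vector $\mathbf m=(m(X_{ij}))_{i\le n}$ satisfies $\operatorname{dist}(\mathbf m,\mathcal V_j)\le L^{-d}\le\lambda$.

**Proof of Proposition 1.** The hypothesis gives $L\le cn$ and $n\nu^2\ge C(\sqrt{L\log p}+\log p)$. With probability at least $1-e^{-n\nu^2}$, we have $\|\mathbf m\|\le2\sigma$. On that event, $\Pi_k\mathbf m$ lies in the ball of radius $2\sigma$ in $\mathcal V_k$, whose width is at most $C\sigma\sqrt{L/n}\le a\sigma/24$.

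Condition on all columns other than $j$. By (A3) and Lemma A3, $\operatorname{dist}(\mathbf m,\mathcal V_k)>a\sigma/4$ for all $k\ne j$, outside a further event of probability at most $e^{-na^2/2}+pe^{-na^2/32}$. Consequently,
$$
n\|\Pi_j\mathbf m\|^2-n\|\Pi_k\mathbf m\|^2\ge n(a^2\sigma^2/16-\lambda^2)\ge na^2\sigma^2/20 .
$$
Given the design, normal and chi-square tail bounds show that, with probability at least $1-p^{-2}$,
$$
\max_k\big|n\|\Pi_k\mathbf Y\|^2-\dim\mathcal V_k-n\|\Pi_k\mathbf m\|^2\big|\le C\big(\sigma\sqrt{n\log p}+\sqrt{L\log p}+\log p\big).
$$
The right side is less than $na^2\sigma^2/40$. The exceptional probabilities add up to at most $1/p$. □

**Proof of Theorem 1.** By Lemma A1(i), at most $B/\lambda$ indices have $t_k\ge\lambda/2$. This proves the bound on the list size.

Let $\mathcal I=\{j:\mathcal A_j(\nu)\ne\emptyset\}$. For each $j\in\mathcal I$, fix any $m_j\in\mathcal A_j(\nu)$, with root mean square $\sigma_j$ and sample vector $\mathbf m_j$. From one sample $(\mathbf X_i,W_i)_{i\le n}$, construct all the vectors
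$$
V^{(j)}=\big(T\{W_i+m_j(X_{ij})\}\big)_{i\le n},\qquad V^0=\big(T(W_i)\big)_{i\le n}.
$$
Superscripts $(j)$ and $0$ refer to the corresponding solutions of (4). It suffices to bound the expected number of $j\in\mathcal I$ with $t_j^{(j)}<2\lambda$.

*Step 1: Each fit is close to the counterfactual fit.* By (D1), (D3) and a union bound, with probability at least $1-p^{-2}$,
$$
\|\mathbf m_j\|\le2\sigma_j,\qquad \|V^{(j)}-V^0-\mathbf m_j\|\le a\sigma_j/50\qquad\text{for all }j\in\mathcal I. \tag{A4}
$$
Here we used $|T(W+x)-T(W)-x|\le|x|I(|W|>R)$ for $|x|\le1$.

On this event, $V^{(j)}-V^0=g+\xi$ with $g=\Pi_j\mathbf m_j$, $\|g\|\le2\sigma_j$ and $\|\xi\|\le a\sigma_j/40$. Since $\lambda\le10^{-5}a^2\sigma_j$, Lemma A1(ii) gives
$$
\|r^{(j)}-r^0\|^2+\lambda\sum_kt_k^{(j)}\|v_k^{(j)}-v_k^0\|^2+2\eta\sum_k(w_k^{(j)}-w_k^0)\log\frac{w_k^{(j)}}{w_k^0}\le\Big(\frac{a\sigma_j}{30}\Big)^2. \tag{A5}
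$$

*Step 2: One adjustment cannot imitate many effects.* Let $\mathcal N$ be a deterministic $(1/n)$-net of the ball $\{\|\rho\|\le\bar R\}$, with $|\mathcal N|\le(3\bar Rn)^n$. Let $N=\lceil C_2\log n\rceil$ for a large constant $C_2$. Fix $\rho\in\mathcal N$ and $J\subset\mathcal I$ with $|J|=N$. For $j\in J$, put $S_j=J^c\cup\{k\in J:k<j\}$ and
$$
A_j=\big\{\bar q(j,S_j)\ge a\sigma_j/2,\ \ \operatorname{dist}\big(\mathbf m_j,\mathcal G(\rho,J,\sigma_j)\big)\le a\sigma_j/4\big\}.
$$
Given the columns in $S_j$, the set $\mathcal G(\rho,J,\sigma_j)$ is fixed and the coordinates of $\mathbf m_j$ are independent. By (A1) and Lemmas A2 and A3, the conditional probability of $A_j$ is at most $e^{-na^2/32}$.

The events $A_k$ with $k\in J$ and $k<j$ are determined by the columns in $S_j$. Successive conditioning therefore gives
$$
P\Big(\bigcap_{j\in J}A_j\Big)\le e^{-Nna^2/32}.
$$
Together with (A3), this shows that the following statement holds outside an event of probability at most $(3\bar Rn)^np^Ne^{-Nna^2/32}+Np^Ne^{-na^2/2}$:

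> (∗) For every $\rho\in\mathcal N$ and every $J\subset\mathcal I$ of size $N$, some $j\in J$ satisfies $\operatorname{dist}(\mathbf m_j,\mathcal G(\rho,J,\sigma_j))>a\sigma_j/4$.

Choose $C_2$ large, and then take $c$ small in the condition $\log p\log n\le cn$. The exceptional probability is then at most $2p^{-2}$.

*Step 3: Many misses would contradict (∗).* Assume (A4) and (∗), and let
$$
E=\{j\in\mathcal I:t_j^{(j)}<2\lambda,\ t_j^0<\lambda\}.
$$
Suppose that $|E|\ge4NB/\lambda$. Write $\Delta_k^{(j)}=f_k^{(j)}-f_k^0$, so that $\sum_k\|\Delta_k^{(j)}\|\le B$.

Draw a uniform subset $J'\subset E$ of size $2N$. Given $j\in J'$, the mean of $\sum_{k\in J'\setminus\{j\}}\|\Delta_k^{(j)}\|$ is at most $2NB/|E|\le\lambda/2$. By Markov's inequality, on average at least $N$ members of $J'$ have this sum at most $\lambda$. Keep $N$ such members from one realization. Since $\|\Delta_j^{(j)}\|\le3\lambda$ on $E$, we obtain $J\subset E$ with $|J|=N$ and
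$$
\sum_{k\in J}\|\Delta_k^{(j)}\|\le4\lambda\qquad\text{for all }j\in J.
$$
We have $V^{(j)}-V^0-\sum_k\Delta_k^{(j)}=r^{(j)}-r^0$. Hence (A4) and (A5) give, for all $j\in J$,
$$
\Big\|\mathbf m_j-\sum_{k\notin J}\Delta_k^{(j)}\Big\|\le\frac{a\sigma_j}{50}+\frac{a\sigma_j}{30}+4\lambda<\frac{a\sigma_j}4 . \tag{A6}
$$

Choose $\rho\in\mathcal N$ with $\|\rho-r^0\|\le1/n$. This point is the same for all $j$. By (6) and $\eta\ge1/n$,
$$
e^{-1}\le w_k(\rho)/w_k^0\le e,\qquad \|v_k(\rho)-v_k^0\|\le1/(n\lambda).
$$
In particular, $\sum_kw_k(\rho)\le3B$. Fix $j\in J$ and omit the superscript $(j)$. Then $\Delta_k=\delta_kv_k(\rho)+h_k$, where
$$
\delta_k=t_k-t_k^0=w_k-w_k^0,\qquad h_k=t_k(v_k-v_k^0)+\delta_k\{v_k^0-v_k(\rho)\}\in\mathcal V_k .
$$
We check (A2). First, $\sum_k|\delta_k|\le B$ by Lemma A1(i). Second, we use $\log(1+ex)\le e\log(1+x)$ for $x\ge0$ and $|x|\log(1+|x|)\le x\log(1+x)$ for $x>-1$. With (A5), these give
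$$
\sum_k|\delta_k|\log\Big(1+\frac{|\delta_k|}{w_k(\rho)}\Big)\le e\sum_k\delta_k\log\frac{w_k}{w_k^0}\le\frac{3\sigma_j^2}\eta .
$$
Third, the Cauchy–Schwarz inequality and (A5) give
$$
\sum_k\|h_k\|\le\Big(\frac{B\sigma_j^2}\lambda\Big)^{1/2}+\frac B{n\lambda}\le\frac{2\bar R\sigma_j}\lambda .
$$
Thus $\sum_{k\notin J}\Delta_k^{(j)}\in\mathcal G(\rho,J,\sigma_j)$ for every $j\in J$, and (A6) contradicts (∗).

*Step 4: Conclusion.* We have shown that $|E|<4NB/\lambda$ with probability at least $1-3p^{-2}$. At most $B/\lambda$ indices have $t_j^0\ge\lambda$. Therefore
$$
\sum_{j\in\mathcal I}P\big(t_j^{(j)}<2\lambda\big)\le(4N+1)B/\lambda+3/p\le C\nu^{-2}\log n .
$$
The functions $m_j$ were arbitrary, so the same bound holds for (3). □

**Proof of Corollary 1.** In case (i), condition on all positions except $j_l$. This fixes the law of $(\mathbf X,W_l)$, and Theorem 1 bounds the conditional miss probability by $C\nu^{-2}\log n/N_*$. In case (ii), the minimizer of (4) is unique, so EAS is equivariant under relabeling of the predictors. The function $m_l$ is then admissible at each of the $N_*$ indices, with the same miss probability. Theorem 1 gives the same bound. In both cases, sum over $l$. □

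**Proof of Theorem 2.** The classes $\mathcal A_j(\nu)$ grow as $\nu$ decreases, so we may take $\nu=c_*(n\log^3n)^{-d/(2d+1)}$ for a small constant $c_*$. We may also assume that $n$ is large. We construct a random law $P$ and random effects $m_1,\dots,m_p$. The population mixes individuals with independent predictors and a finite number of recurring profiles. The profiles carry the confounding, and a profile seen once cannot be told apart from an individual of the first kind. All $o(1)$ terms below are uniform in $j$ and $p$.

*Step 1: Strata and effects.* Put $h=3\nu$. Fix a smooth function $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$, $\varphi(1/4)=1$ and $\varphi(3/4)=-1$. Let $H=\lfloor c_dh^{-1/d}\rfloor$, with $c_d$ small enough that every function
$$
m(x)=\sum_{b=1}^H\theta_b\,\varphi(Hx-b+1),\qquad |\theta_b|\le h, \tag{A7}
$$
satisfies the smoothness requirements in (D1). Note that $H\to\infty$ and $H\le n$.

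An individual has a stratum $b\le H$, a sign vector $\zeta\in\{-1,1\}^p$ and a remainder $W$. Its predictor $X_k$ equals $(b-3/4)/H$ if $\zeta_k=1$, and $(b-1/4)/H$ otherwise. Thus $m(X_j)=\theta_b\zeta_j$.

Let $\phi(z)=(A/2)e^{-A|z|}$, where $16e^{-A}=(a/100)^2$. A *fresh* individual in stratum $b$ has a uniform sign vector and an independent remainder with density $\phi$.

*Step 2: Interpolation weights.* Let $D=\lceil\log n\rceil$ and
$$
x_t=\sin^2\frac{(2t-1)\pi}{4D}\in\Big[\frac{t^2}{4D^2},\,1\Big],\qquad t=1,\dots,D.
$$
Let $\alpha_t$ be the value at zero of the $t$th Lagrange polynomial for these nodes. Then
$$
\sum_{t=1}^D\alpha_tx_t^{\ell-1}=I(\ell=1),\qquad \ell=1,\dots,D. \tag{A8}
$$
The points $y_t=1-2x_t$ are the zeros of the Chebyshev polynomial $\mathsf T_D$. Therefore
$$
|\alpha_t|=\frac{1}{|\mathsf T_D'(y_t)|(1-y_t)}=\frac1D\cot\frac{(2t-1)\pi}{4D}\le\frac2t .
$$
Define
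$$
n_0=\frac{2n}H,\qquad N_t=\frac{n_0}{4t^2x_t},\qquad c_t=1+4t^2\alpha_te^{x_t}.
$$
Then
$$
|c_t|\le23t,\qquad \sum_tN_tx_t\le0.42\,n_0,\qquad \sum_tN_tc_t^2\le900\,n_0D^2 . \tag{A9}
$$
Write $\pi_{t\ell}=e^{-x_t}x_t^\ell/\ell!$. Identity (A8) becomes
$$
\sum_tN_t\pi_{t\ell}\,c_t=n_0I(\ell=1)+\sum_tN_t\pi_{t\ell}=:\mu_\ell,\qquad \ell=1,\dots,D. \tag{A10}
$$

*Step 3: The random population.* Independently in each stratum, create a Poisson number of *profiles* of type $t$ with mean $N_t$, for $t=1,\dots,D$. Each profile $u$ receives a uniform sign vector $\zeta_u$ and an independent remainder $W_u\sim\phi$. Let $t(u)$ be its type.

Give mass $x_{t(u)}$ to profile $u$, and mass $n_0$ to the fresh distribution in each stratum. Let $M\ge2n$ be the total mass, and let $P$ be the normalized measure.

Put $\psi(z)=\phi(z+h/2)/\phi(z)-1$. Then $\int\psi\phi=0$ and $|\psi|\le Ah$, so $|c_t\psi|\le1/2$ for large $n$. For position $j$ and stratum $b$, write $z_u=\zeta_{uj}W_u$ and
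$$
\Lambda_\pm=\prod_{u\text{ in stratum }b}\{1+c_{t(u)}\psi(\pm z_u)\}.
$$
Given the profiles, draw the coefficients $\theta_{jb}$ independently. Set $\theta_{jb}=\pm h$ with probabilities $q_\pm=\min(\Lambda_\pm,2)/4$, and $\theta_{jb}=0$ otherwise. Define $m_j$ by (A7) with these coefficients.

The truncation at 2 is negligible. We have $\mathrm E\Lambda_\pm=1$. Let $k=\lceil4\log n\rceil$, so that $k|c_t\psi|\le1$ for large $n$. For $|kx|\le1$, we have $(1+x)^k\le1+kx+k^2x^2$. The Poisson product formula and (A9) therefore give
$$
\mathrm E\Lambda_\pm^k\le\exp\Big(k^2A^2h^2\sum_tN_tc_t^2\Big)\le\exp\big(Ck^2nh^{2+1/d}\log^2n\big)\le e^{k/10},
$$
provided that $c_*$ is small. Hence
$$
\mathrm E(\Lambda_\pm-2)_+\le2^{1-k}e^{k/10}\le2n^{-2}. \tag{A11}
$$

*Step 4: The effects are admissible.* Since $x_t\le1$, the variance of the total mass of the profiles is at most its mean. The same holds for the profiles with $|W_u|>1$. By (A9) and Chebyshev's inequality, with probability $1-o(1)$,
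$$
M\le4n,\qquad P(|W|>1)\le2e^{-A}.
$$
For fixed $j$, the coefficients $\theta_{jb}$ are i.i.d. over $b$. By (A11), each is nonzero with probability $1/2-o(1)$. Thus at least $H/4$ of them are nonzero with probability $1-o(1)$.

On these events, fresh individuals with $\theta_{jb}\ne0$ have $P$-probability at least $1/8$. Consequently, $h^2/8\le\sigma^2\le h^2$, which gives (D1). For such an individual, $\zeta_j$ is a fair sign independent of $\mathbf X_{-j}$. Any prediction of $m_j(X_j)$ from $\mathbf X_{-j}$ then errs by at least $h$ with probability at least $1/2$. This gives (D2), since $a\le1/16$. Finally,
$$
\mathrm E\{m_j(X_j)^2I(|W|>R)\}\le16e^{-A}\sigma^2,
$$
which is (D3). Hence $m_j\in\mathcal A_j(\nu)$ with probability $1-o(1)$.

*Step 5: The effects are invisible.* Observe each profile $u$ a Poisson number of times with mean $x_{t(u)}$. In each stratum, also observe a Poisson number of fresh individuals with mean $n_0$. Given $P$, these observations in random order form an i.i.d. sample from $P$ whose size is Poisson with mean $M$. The size is at least $n$ with probability $1-o(1)$, so it suffices to study this experiment and retain its first $n$ observations.

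Fix $j$ and one stratum. Each observed profile or fresh individual has a multiplicity $\ell\ge1$ and a value $z=\zeta_jW$. For $\vartheta\in\mathbb R$, let $\Xi_\vartheta$ be the point process of the pairs $(\ell,z+\vartheta)$.

The response is $Y=\zeta_j(z+\theta_{jb})$. Since $\phi$ is symmetric, the sign vectors are uniform and independent of the types, the multiplicities, the values $z$ and $\theta_{jb}$. The data from this stratum are therefore obtained from $\Xi_{\theta_{jb}}$ by attaching independent uniform sign vectors. The same operation applied to $\Xi_0$ produces the data with $Y=W$.

For any measurable set $F$ of point configurations,
$$
P(\Xi_{\theta_{jb}}\in F)-P(\Xi_0\in F)=\sum_\pm\mathrm E\big[q_\pm\{I(\Xi_{\pm h}\in F)-I(\Xi_0\in F)\}\big],
$$
where probabilities now include the randomness of the population. Define $\mathsf Q_{\pm,\vartheta}(F)=\mathrm E\{\Lambda_\pm I(\Xi_\vartheta\in F)\}$. By (A11), the last display differs by at most $n^{-2}$ from
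$$
\tfrac14\big\{(\mathsf Q_{+,h}-\mathsf Q_{-,0})+(\mathsf Q_{-,-h}-\mathsf Q_{+,0})\big\}(F). \tag{A12}
$$

Weighting by $\Lambda_\pm$ changes the density of $z$ for a profile of type $t$ to
$$
\phi(z)+c_t\{\phi(z\pm h/2)-\phi(z)\}.
$$
It leaves the numbers of profiles, their multiplicities and the fresh individuals unchanged. Thus $\mathsf Q_{\pm,\vartheta}$ is the law of a Poisson process. By (A10), its intensity at $(\ell,y)$ for $\ell\le D$ equals
$$
\mu_\ell\,\phi(y-\vartheta)+\mu_\ell\{\phi(y-\vartheta\pm h/2)-\phi(y-\vartheta)\}=\mu_\ell\,\phi(y-\vartheta\pm h/2).
$$
For $\ell\le D$, both $\mathsf Q_{+,h}$ and $\mathsf Q_{-,0}$ therefore have intensity $\mu_\ell\phi(y-h/2)$. Likewise, both $\mathsf Q_{-,-h}$ and $\mathsf Q_{+,0}$ have intensity $\mu_\ell\phi(y+h/2)$.

Under each of these four laws, the probability of any point with $\ell>D$ is at most
$$
\sum_tN_t\frac{x_t^{D+1}}{(D+1)!}\le\frac{n_0}{D!}.
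$$
So (A12) is at most $n_0/D!$ in absolute value. The strata are independent. Summing over them, the law of the data is within total variation distance
$$
Hn^{-2}+2n/D!=o(1)
$$
of the law $\bar P_0$ obtained with $Y=W$. The law $\bar P_0$ does not depend on $j$.

*Step 6: Conclusion.* Averaging over the construction and using Steps 4 and 5, we obtain
$$
\sup_P\mathcal R_\nu(\widehat{\mathcal M},P)\ge\sum_{j=1}^p\big\{\bar P_0(j\notin\widehat{\mathcal M})-o(1)\big\}\ge p-K-o(1)\,p .
$$
This completes the proof. □

**Proof of Theorem 3.** Let the $X_l$ be independent and uniform on $\{0,1\}$, and put $\zeta_l=2X_l-1$. Take
$$
m(x)=\nu(2x-1),\qquad W=\sum_l\gamma_l\zeta_l+\beta Z,\qquad \sum_l\gamma_l^2\le\beta^2,
$$
where $Z\sim N(0,1)$ is independent of $\mathbf X$. Conditions (D1) and (D2) hold at every position with $\sigma=\nu$. Condition (D3) holds because $P(|W|>1)\le2\beta^2$.

For the first bound, take $\gamma=0$ and let $j$ be uniform. Let $\pi$ be the probability that $j\in\widehat{\mathcal M}$. In the model $Y=W$, this probability is at most $K/p$. The Kullback–Leibler divergence between the two joint laws of $j$ and the data is $n\nu^2/(2\beta^2)$. The data processing inequality gives $\pi\log(p/K)\le n\nu^2/(2\beta^2)+\log2$.

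For the second bound, let $S$ be a uniform set of size $k$, take $\gamma_l=\nu I(l\in S)$, and draw $j$ uniformly outside $S$. The law of the data depends only on $S\cup\{j\}$. Given this set, $j$ is uniform on its $k+1$ elements, so it is retained with probability at most $K/(k+1)$. Summing over the $p-k$ positions outside $S$ gives the bound.

The third bound is trivial if $k=0$. Otherwise, take $\gamma_l=-\nu I(l\in S)$ and draw $j$ uniformly from $S$. The law of the data depends only on $S\setminus\{j\}$. Given this set, $j$ is uniform on the other $p-k+1$ indices, so it is retained with probability at most $K/(p-k+1)$. Summing over the $k$ positions in $S$ completes the proof. □

## References

1. Fan, J.; Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* **2008**, *70*, 849–911.
2. Fan, J.; Feng, Y.; Song, R. Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Am. Stat. Assoc.* **2011**, *106*, 544–557.
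3. He, X.; Wang, L.; Hong, H. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Ann. Stat.* **2013**, *41*, 342–369.
4. Barut, E.; Fan, J.; Verhasselt, A. Conditional sure independence screening. *J. Am. Stat. Assoc.* **2016**, *111*, 1266–1277.
5. Ma, S.; Li, R.; Tsai, C.L. Variable screening via quantile partial correlation. *J. Am. Stat. Assoc.* **2017**, *112*, 650–663.
6. Chen, H.; Lee, J.H. Predictive quantile regression with high-dimensional predictors: The variable screening approach. *arXiv* **2024**, arXiv:2410.15097.
7. Xia, X.; Ming, H. A flexibly conditional screening approach via a nonparametric quantile partial correlation. *Mathematics* **2022**, *10*, 4638.
8. Fan, J.; Liao, Y. Endogeneity in high dimensions. *Ann. Stat.* **2014**, *42*, 872–917.
9. Wang, H. Factor profiled sure independence screening. *Biometrika* **2012**, *99*, 15–28.
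10. Xu, M.; Cai, L.; Shi, Y.; Guo, X.; Hu, Q. Multicollinearity-agnostic feature screening for non-Euclidean responses: A factor adjusted approach. *arXiv* **2026**, arXiv:2609.08178.
11. Ćevid, D.; Bühlmann, P.; Meinshausen, N. Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* **2020**, *21*(232), 1–41.
12. Wang, Y.; Shah, R. Latent confounding in high-dimensional nonlinear models. *arXiv* **2025**, arXiv:2508.06274.
13. Scheidegger, C.; Guo, Z.; Bühlmann, P. Spectral deconfounding for high-dimensional sparse additive models. *arXiv* **2023**, arXiv:2312.02860.
14. Feng, Y. Causal inference in possibly nonlinear factor models. *arXiv* **2020**, arXiv:2008.13651.
15. Grimmer, J.; Knox, D.; Stewart, B.M. Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *arXiv* **2020**, arXiv:2007.12702.
16. Stone, C.J. Additive regression and other nonparametric models. *Ann. Stat.* **1985**, *13*, 689–705.
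17. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*; Springer: New York, NY, USA, 2003.
18. Ingster, Y.I.; Stepanova, N. Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.* **2014**, *199*, 184–201.
19. Butucea, C.; Stepanova, N. Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* **2017**, *11*, 2321–2357.
20. Candès, E.J.; Plan, Y. Near-ideal model selection by $\ell_1$ minimization. *Ann. Stat.* **2009**, *37*, 2145–2177.
21. Bühlmann, P.; Kalisch, M.; Maathuis, M.H. Variable selection in high-dimensional linear models: Partially faithful distributions and the PC-simple algorithm. *Biometrika* **2010**, *97*, 261–278.
22. Janzing, D.; Schölkopf, B. Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference* **2018**, *6*, 20170013.
23. Ravikumar, P.; Lafferty, J.; Liu, H.; Wasserman, L. Sparse additive models. *J. R. Stat. Soc. B* **2009**, *71*, 1009–1030.
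24. Koltchinskii, V. Sparse recovery in convex hulls via entropy penalization. *Ann. Stat.* **2009**, *37*, 1332–1359.
25. Mendelson, S. Learning without concentration. *J. ACM* **2015**, *62*, 21.
26. Valiant, G.; Valiant, P. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 2011; pp. 685–694.
27. Wu, Y.; Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Stat.* **2019**, *47*, 857–883.
28. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
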